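# Optimal Estimation at Large Degrees in Preferential Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the attachment function $f$ of a scale-free preferential attachment tree can be estimated at large degrees from the final unlabelled tree. If $M$ nodes are expected to have degree above $k$, then as $k$ grows the local minimax rate for the relative error at $k$ is successively $(k/M)^{1/2}$, $M^{-1/3}$, $(kM)^{-1/5}$ and $\log(2M)/(M\log k)$. The last two rates are attained by using the neighbours of hubs as clocks. We also show that $f$ can be estimated uniformly up to the maximal degree, at the optimal rate $1/\log n$.

## 1 Introduction

Barabási and Albert (1999) proposed preferential attachment (PA) to explain why real networks have hubs. One would therefore most like to measure the attachment rule at large degrees, which is where nodes are scarce.

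The model is as follows. The tree $T_2$ is a single edge. We obtain $T_{n+1}$ from $T_n$ by joining a new node to node $v$ with probability proportional to $f(d_v)$, where $d_v$ is the degree of $v$. Only the unlabelled tree $T_n$ is observed. We write $N_k$, $N_{>k}$ and $N_I$ for its numbers of nodes with degree equal to $k$, above $k$ and in $I$, and $\Delta_n$ for its maximal degree. Since $f$ matters only up to scale, we normalize it by
$$\sum_{k\ge1}q_k=1,\qquad q_k=\prod_{j\le k}\frac{f(j)}{1+f(j)}.\tag{1}$$
For the functions considered here, $N_{>k}/n\to q_k$ and $N_k/n\to p_k:=q_k/f(k)$ (Rudas, Tóth and Valkó, 2007).

Gao, van der Vaart, Castro and van der Hofstad (2017) proved that the empirical estimator $N_{>k}/N_k$ is consistent for $f(k)$ at each fixed $k$. They asked for which growing degrees and in which norms consistency holds, and they raised the problem of the bias–variance trade-off at large degrees. Gao and van der Vaart (2021) then treated parametric families. Pham, Sheridan and Shimodaira (2021) documented the breakdown of the empirical estimator at large degrees and proposed a simulation-based correction. Fluctuation results for the underlying branching processes are due to Banerjee, Bhamidi and Carmichael (2023) and Iksanov, Kolesko and Meiners (2024). We know of no earlier minimax rates at growing degrees.

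We find these rates, up to constants, for a nonparametric class of scale-free PA functions that has the Barabási–Albert rule in its interior. There are four regimes. In the first two, the empirical estimator and a binned version of it are optimal among all functions of the tree. In the other two, the tree permits faster rates than ordinary nonparametric smoothing suggests, and consistency persists up to the largest hub.

The proofs use the continuous-time embedding of Rudas, Tóth and Valkó (2007), with martingales indexed by individuals as in Nerman (1981). One estimator uses the number of leaves adjacent to a node, a statistic studied by Hartle and Krapivsky (2026). The logarithmic rate is related to supersmooth deconvolution (Fan, 1991). Its lower bound uses moment matching, in the tradition of Lepski, Nemirovski and Spokoiny (1999).

Section 2 gives the estimators and the results, and Section 3 the branching process tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists open problems.

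## 2 Construction of the Estimators and Main Results

Fix $0<\alpha<\beta<5/9$. Let $\mathcal F$ be the set of functions satisfying (1) and
$$\alpha\le f(j+1)-f(j)\le\beta\qquad(j\ge1).$$
The local power-law exponent may thus vary between $1+1/\beta$ and $1+1/\alpha$. The Barabási–Albert rule is $f(j)=j/2$. From $\sum f(j)p_j=1$ and $\sum jp_j=2$ we get $1-\beta\le f(1)\le1-\alpha$. Hence
$$\alpha j/2\le f(j)\le j,\qquad (i/j)^{1/\alpha}\lesssim q_j/q_i\lesssim(i/j)^{1/\beta}\quad(i\le j).\tag{2}$$

In continuous time, each node of degree $j$ has a child at rate $f(j)$. Let $D(a)$ be the degree of a node at age $a$. The degrees of the children of a hub are noisy readings of their ages, so they tell us how fast the hub has been growing. The next lemma makes this precise.

**Lemma 1.** (i) *For $z\ge1$ let $\pi_z(d)=\prod_{j<d}(1-z/f(j))$. Then*
$$\mathbb E\pi_z(D(a))=e^{-za},\qquad |\pi_z(d)|\le e^{2z/\alpha}\min(1,Cz/d).$$
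(ii) *Observe a node at an independent standard exponential age. Its degree is $d$ with probability $p_d$. Given this, the number $\ell$ of its children that are leaves has mean $\Lambda(d)$, where for $d\ge2$*
$$1+\Lambda(d-1)-\Lambda(d)=\frac{f(1)\Lambda(d)}{1+f(d)},\qquad \Lambda(d)\asymp d.\tag{3}$$
*Every conditional moment of $(\ell-\Lambda(d))/\sqrt d$ is bounded.*

*Proof.* (i) The $j$-th factor has modulus at most $\max(1,2z/(\alpha j))$, and lies in $[0,1-1/j]$ once $j\ge2z/\alpha$. This gives the bound. The identity follows from $f(d)(\pi_z(d+1)-\pi_z(d))=-z\pi_z(d)$.

(ii) Competing exponential clocks give the probability $p_d$. Given degree $d$, the times $x_j$ spent at degrees $j\le d$ are independent exponentials with rates $1+f(j)$. Given these, the children are leaves independently, the $i$-th with probability $e^{-f(1)(x_{i+1}+\dots+x_d)}$. Hence
$$\Lambda(d)=\sum_{i<d}\prod_{j=i+1}^d\frac{1+f(j)}{1+f(j)+f(1)},$$
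which implies (3). Replacing $x_j$ by $x_j'$ changes $\mathbb E(\ell\mid x)$ by at most $j|x_j-x_j'|$. Burkholder's inequality gives the moments. ∎

By (3), $f(k)$ can be read off from the slope of the regression of $d-\ell$ on $d$. For very few hubs we use (i) instead. Interpolate $f$ linearly and put
$$G(y)=\int_1^y\frac{dx}{f(x)},\qquad \Gamma_z(d)=\int_1^de^{-z(G(d)-G(y))}\,dy.$$
Call $f\in\mathcal F$ *compatible* with $T_n$ if, for all $j\ge 1$, all nodes $v$ and all integers $1\le z\le\log n$,
$$|N_{>j}-nq_j|\le(nq_j)^{2/3}+\log^3n,\qquad \Big|\sum_{u\sim v}\pi_z(d_u)-\Gamma_z(d_v)\Big|\le e^{2z/\alpha}\sqrt{d_v}\log^2n.\tag{4}$$
Let $\hat f$ be any compatible function.

The estimator $\hat r_k$ of $f(k)$ has three cases. Here $\gamma=\gamma(\alpha,\beta)\in(0,1/4)$ is a constant from Lemma 6, the width $w$ ranges over $1,2,4,\dots$, and undefined estimates are set to $1$.

**(E1)** If $N_{>k}\ge k^{3/2}$, take the least $w\ge kN_{>k}^{-1/3}$ and set $\hat r_k=wN_{>k}/N_{[k,k+w)}$. For $w=1$ this is the empirical estimator.

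**(E2)** If $k^\gamma\le N_{>k}<k^{3/2}$, take the least $w\ge k\max\{(kN_{>k})^{-1/5},1/N_{>k}\}$ for which $[k,k+w)$ and $[k+2w,k+3w)$ both contain observed degrees. Among nodes with degree in the $i$-th window, let $\bar d_i$ be the average degree and $\bar\ell_i$ the average number of adjacent leaves. Set
$$\hat r_k=\frac{N_{>1}}{N_1}\cdot\frac{\bar\ell_1(\bar d_2-\bar d_1)}{(\bar d_2-\bar\ell_2)-(\bar d_1-\bar\ell_1)}.$$

**(E3)** Otherwise set $\hat r_k=\hat f(k)$.

Write $M=nq_k$. Fix $\eta$ with $\max(0,2\beta-1)<\eta<1/9$, and call $k$ *admissible* if $1\le M\le k^{1/\eta}$. This includes all degrees from $n^\eta$ up to the order of the maximal degree. Define
$$\varepsilon=\begin{cases}(k/M)^{1/2},&M\ge k^3,\\ M^{-1/3},&k^{3/2}\le M<k^3,\\ (kM)^{-1/5},&k^{1/4}\le M<k^{3/2},\\ \log(2M)/(M\log k),&1\le M<k^{1/4}.\end{cases}$$

**Theorem 1.** *Let $\delta>0$.*

(i) *There is $C$ such that for all large $n$, all $f\in\mathcal F$ and all admissible $k$,*
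$$\mathbb P_f\big(k\le\Delta_n,\ |\hat r_k/f(k)-1|>C\varepsilon\big)\le\delta.$$

(ii) *Let the increments of $f_0\in\mathcal F$ lie in a compact subset of $(\alpha,\beta)$. There is $c>0$ such that for all large $n$ and all $k$ admissible for $f_0$, some $f_1\in\mathcal F$ satisfies*
$$|f_1(k)/f_0(k)-1|\ge c\varepsilon,\qquad d_{\rm TV}\big(\mathcal L_{f_0}(T_n),\mathcal L_{f_1}(T_n)\big)\le\delta.$$
*The values of $M$ under $f_0$ and $f_1$ agree up to a bounded factor.*

Thus $\varepsilon$ is the local minimax rate at every interior point of $\mathcal F$.

**Theorem 2.** *Uniformly over $f\in\mathcal F$,*
$$\max_{k\le\Delta_n}|\hat f(k)/f(k)-1|=O_P(1/\log n).$$
*No estimator based on $T_n$ attains $o_P(1/\log n)$ uniformly over $\mathcal F$.*

**Example.** At the Barabási–Albert rule $M\asymp n/k^2$, and the regimes are as follows.

| $k$ up to order | $n^{1/5}$ | $n^{2/7}$ | $n^{4/9}$ | $n^{1/2}$ |
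|---|---|---|---|---|
| optimal error | $(k^3/n)^{1/2}$ | $(k^2/n)^{1/3}$ | $(k/n)^{1/5}$ | $\dfrac{k^2\log(2+n/k^2)}{n\log n}$ |

At $k=n^{4/9}$ the usual rate $M^{-1/3}$ for a Lipschitz density is $n^{-1/27}$, whereas the tree allows $n^{-1/9}$.

## 3 Tools from Branching Processes

### 3.1 The continuous-time tree

Start two nodes of degree 1 at time 0. Let $Z(t)$ be the number of nodes, $S(t)=\sum_vf(d_v(t))$ the total rate, and $\mathcal G_t$ the natural filtration. While $Z(t)=n$, the tree is $T_n$. This lasts an exponential time of rate at most $2n$. So with probability $1-O(1/n)$ there is a time $\tau\in n^{-2}\mathbb Z$ with $Z(\tau)=n$.

Fix $\theta$ with $\max(\beta,1/2)<\theta<(1+\eta)/2$. All estimates are uniform in $f$ and $k$. Constants may depend on $K$ from Lemma 2. "With high probability" (whp) means with probability arbitrarily close to one when first $K$ is taken large, and then $n$ (and $L$, where present). By (2), admissible $k$ satisfy
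$$\log k\asymp\log n,\qquad n\gtrsim Mk^{9/5}.\tag{5}$$

Let $h_{j,l}$ be the density of the time that $D$ needs to go from $j$ to $l$. Then $\mathbb P_j(D(a)=l)=h_{j,l+1}(a)/f(l)$, and for $0<x\le1$
$$\int e^{-xa}h_{j,l}(a)\,da=\prod_{i=j}^{l-1}\frac{f(i)}{f(i)+x}\le(q_{l-1}/q_{j-1})^x,\tag{6}$$
with equality at $x=1$. This density is log-concave, and has variance of order $1/j$ if $l\ge2j$. In that case the standard envelope for log-concave densities gives, with $\bar a$ its mean,
$$h_{j,l}(a)\lesssim\sqrt j\,e^{-c\sqrt j|a-\bar a|}.\tag{7}$$
Comparison with an affine birth process shows that $\mathbb ED(a)^p\le C_pe^{p\beta a}$, and that $D(a)$ has exponential tails for bounded $a$. Fix a constant $H$ such that the mean time to go from $k/16$ to beyond $2k$ is always below $H-2$. This time exceeds $H-1$ with probability at most $e^{-ck}$.

Let $\sigma_v$ be the time at which $v$ has its first child. From then on, its degree and number of leaf children form a Markov chain $(D,\ell)$ started at $(2,1)$. The chain jumps by $(1,1)$ at rate $f(D)$ and by $(0,-1)$ at rate $f(1)\ell$. Each jump of the second kind starts an independent copy.

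We reveal the paths of these chains in the order of the $\sigma_v$, which makes each $\sigma_v$ predictable. The same can be done for the paths after time $s$, given $\mathcal G_s$. To the resulting martingales we apply Freedman's (1975) inequality: if the differences are bounded by $b$, the probability of a deviation $x$ with predictable variance at most $V$ is at most $2\exp(-x^2/(2V+2bx))$.

### 3.2 Growth of the population

**Lemma 2.** *There is a random variable $W$ such that the event*
$$\Omega_K=\big\{K^{-1}\le W\le K,\ \ |Z(t)-We^t|+|N_{>1}(t)-q_1We^t|\le Ke^{\theta t}\ \text{ for all }t\ge0\big\}$$
*satisfies $\inf_f\mathbb P(\Omega_K)\to1$ as $K\to\infty$. Moreover $\mathbb ES(t)\lesssim e^t$.*

*Proof.* Put $m_j(t)=\mathbb E_jf(D(t))$. Then $0\le m_1'\le\beta m_1$, and monotone coupling gives $0\le m_{j+1}-m_j\le\beta e^{\beta t}$. By (1), $e^{-t}m_1(t)$ is a probability density. Its hazard rate $m_1(t)/\int_0^\infty e^{-u}m_1(t+u)\,du$ lies in $[1-\beta,1]$.

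For a single ancestor, $e^{-t}\mathbb ES(t)$ is the associated renewal density. Coupling with the stationary renewal process at rate $1-\beta$ gives $\mathbb ES(t)=c_fe^t+O(e^{\beta t})$, with $c_f\in[1-\beta,1]$. Integration gives the same for $\mathbb EZ(t)$.

Let $X=S-Z$, and let $x_j(t)$ be its mean from a single ancestor of degree $j$. We have shown $x_1(t)=O(e^{\beta t})$. From
$$x_j(t)=m_j(t)-1+\int_0^tm_j(u)x_1(t-u)\,du$$
we get $|x_{j+1}+x_1-x_j|(t)\lesssim(1+t)e^{\beta t}$. Evaluated at $t-u$, this bounds the jumps of the martingale $u\mapsto\mathbb E(X(t)\mid\mathcal G_u)$, which occur at mean rate $O(e^u)$. Hence $\|X(t)\|_2\lesssim e^{\theta't}$ for a fixed $\theta'\in(\max(\beta,1/2),\theta)$.

With $Y=N_{>1}-q_1Z$,
$$d(e^{-t}Z)=e^{-t}(X\,dt+d\mathcal M),\qquad dY=-(f(1)Y+q_1X)\,dt+d\mathcal M',$$
for martingales of variance $O(e^t)$. So $e^{-t}Z(t)$ converges to some $W$. By Doob's inequality, the suprema of $|Z(t)-We^t|$ and $|Y(t)|$ over $[i,i+1]$ have $L^2$ norm $O(e^{\theta'i})$. Multiply by $e^{-\theta i}$ and sum over $i$.

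For a single ancestor the limit has mean $c_f$ and bounded variance, so it exceeds some $c>0$ with probability at least $c$. The first $r$ children of a root have tight birth times and carry independent copies of this limit. Hence $1/W$ is uniformly tight. ∎

On $\Omega_K$ we have $|We^\tau-n|\lesssim n^\theta$. Since $1-\theta>4/9$, the time $\tau$ can be predicted in advance:
$$|\tau-t(s)|\le\tfrac12e^{-4s/9}\quad\text{for }C\le s\le\log n,\qquad t(s):=s+\log\frac n{Z(s)}.\tag{8}$$

**Lemma 3.** *We have $\mathbb EN_{>j}(t)\lesssim e^tq_j$. For $t=\log n+O(1)$ and $x>0$,*
$$\mathbb P\big(\Omega_K,\ |N_{>j}(t)-We^tq_j|>C(nq_j)^\theta+x\big)\le2e^{-cx^2/(1+nq_j+x)}.$$

*Proof.* The first claim follows from $\mathbb ES(u)\lesssim e^u$ and (6). For $j=1$ the second is part of $\Omega_K$. For $j\ge2$, the predictable part of $N_{>j}(t)$ is $\int h_{2,j+1}(a)N_{>1}(t-a)\,da$. By (6) this is $We^tq_j+O((nq_j)^\theta)$ on $\Omega_K$. Apply Freedman's inequality. ∎

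### 3.3 Sums over a window of degrees

A union bound over the values of $\tau$ would cost a logarithm in the rates. We avoid this loss by using (8).

Let $M\ge1$ and $M^\eta\lesssim L\le\min(k,n^{3/8})$. By (5), the bound $n^{3/8}$ is automatic if $L\lesssim M\wedge k$. Let $I\subset[k/8,2k]$ be an interval of $O(k/L)$ integers, and put
$$\nu=1+M/L,\qquad s=\tfrac52\log L,\qquad\rho=L^{-10/9}.$$
Let $t^*$ be $t(s)$ rounded to $L^{-2}\mathbb Z$. Then $t^*$ is $\mathcal G_s$-measurable, and $|\tau-t^*|\le\rho$ whp. Since $2\theta-1<\eta$, we can fix $\kappa\in(0,1/60)$ with
$$L^{\kappa-1}M^\theta\lesssim L^{-5\kappa}\sqrt\nu.\tag{9}$$

Extend the chain $(D,\ell)$ to negative times by its initial value. Let $V(a)$ be the event that $D$ visits $I$ during $[a-2/L,a+2/L]$. A *window characteristic* $\chi(a)$ is a fixed functional of the path on this time interval, with $|\chi(a)|\le2L^\kappa1_{V(a)}$. Put
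$$\bar\chi=q_1\!\int e^{-a}\,\mathbb E\chi(a)\,da,\qquad X^\chi(t)=\sum_v\chi_v(t-\sigma_v),$$
$$A^\chi(t)=\sum_v\mathbb E\big(\chi_v(t-\sigma_v)\mid\mathcal G_{s\vee\sigma_v}\big).$$
Given $\mathcal G_s$, $A^\chi(t)$ is the predictable part of $X^\chi(t)$.

**Proposition 4.** *Let $\mathcal T$ be a deterministic set of $L^{O(1)}$ times within $O(1)$ of $\log n$. On an event $\Omega'$ of high probability,*
$$A^\chi(t)=We^t\bar\chi+O(L^{-5\kappa}\sqrt\nu)\quad\text{for all }t\in\mathcal T.\tag{10}$$
*If $\chi\ge0$ and $t\in\mathcal T$ is $\mathcal G_s$-measurable, then*
$$\mathbb E[X^\chi(t);\Omega']\lesssim n\bar\chi+L^{-5\kappa}\sqrt\nu.\tag{11}$$

*Proof.* On $V(a)$, either $D(a-2/L)\in I$ or $D$ enters $I$ during the time interval. So (6) and (7) give
$$\int e^{-xa}\,\mathbb P_j(V(a))\,da\lesssim q_k^x/L\quad(j\le3,\ x\in\{\theta,1\}),$$
$$\mathbb P_j(V(a))\lesssim\sqrt j/L\quad(a\ge H).$$
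For $j>k/16$ the second bound follows instead from the choice of $H$.

Let $\psi(a)=\mathbb E\chi(a)$. Conditioning on the first jump gives $|\psi'(a)|\lesssim L^\kappa\max_{j\le3}\mathbb P_j(V(a))$ almost everywhere. Therefore, on $\Omega_K$,
$$\sum_v\psi(t-\sigma_v)=\int\psi'(a)N_{>1}(t-a)\,da=We^t\bar\chi+O(L^{\kappa-1}M^\theta).$$
The same computation for $\chi=1_V$ shows that the probabilities of the events $V(t-\sigma_v)$ sum to $O(\nu)$.

The difference $A^\chi(t)-\sum_v\psi(t-\sigma_v)$ is a martingale sum over the $O(L^{5/2})$ nodes with $\sigma_v\le s$. As $e^{\beta s}\le L^{25/18}$, the event $d_v(s)>L^{3/2}$ has probability smaller than any power of $L$. We may discard it and recentre, with negligible error.

The remaining terms are $O(L^{\kappa-1/4})$, and their predictable variance is $O(L^{2\kappa-1/4}\nu)$. By Freedman's inequality, their sum exceeds $L^{-5\kappa}\sqrt\nu$ in modulus with probability at most $2\exp(-cL^{1/4-12\kappa})$. A union bound and (9) give (10). For (11), stop the sum before its predictable part exceeds the bound in (10). ∎

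**Corollary 5.** *In $T_n$, if $\log L\asymp\log n$, then*
$$N_I=n\sum_{j\in I}p_j+O_P(\sqrt\nu),\qquad\sum_{v:\,d_v\in I}\big(\ell_v-\Lambda(d_v)\big)=O_P(\sqrt{k\nu}).$$
*The first statement also holds for large $L$ if $\nu\le L^{6\kappa}$.*

*Proof.* Take $\chi=1\{D\in I\}$, or this indicator times $(\ell-\Lambda(D))/\sqrt k$ clipped at $\pm L^\kappa$. By Lemma 1(ii), clipping changes $\bar\chi=0$ by less than any power of $1/n$. By a union bound over $n^{-2}\mathbb Z$, whp it affects no node at time $\tau$. In both cases $|\bar\chi|+\overline{\chi^2}\lesssim q_k/L$.

Let $\omega(a)=\sup_{|u|\le\rho}|\chi(a+u)-\chi(a)|$. Entries into and exits from $I$ contribute $O(L^\kappa\rho q_k)$ to $\bar\omega$. Inside $I$, the process $\ell-\Lambda(D)$ makes bounded jumps at rate $O(k)$, and by (3) its drift is $-f(1)(\ell-\Lambda(D))+O(1)$. This contributes $O(\sqrt\rho\,q_k/L)$, by Doob's inequality. Hence $\bar\omega\le L^{-5\kappa}q_k/L$.

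By (10) for $L^{-\kappa}\chi^2$, the martingale sum $(X^\chi-A^\chi)(t^*)$ has predictable variance $O(\nu)$ whp. It is therefore $O_P(\sqrt\nu)$. It remains to pass from $t^*$ to $\tau$.

If $\nu\le L^{6\kappa}$, then (11) gives $|X^\chi(\tau)-X^\chi(t^*)|\le X^\omega(t^*)=O_P(L^{-5\kappa}\nu)=O_P(\sqrt\nu)$. Also $(We^{t^*}-n)\bar\chi=O(\rho\nu)$, so (10) finishes this case.

If $\nu>L^{6\kappa}$, consider $t\in n^{-2}\mathbb Z$ within $\rho$ of $t^*$. The increment of $X^\chi-A^\chi$ from $t^*$ to $t$ is a martingale sum with terms $O(L^\kappa)$. Its predictable variance is $O(L^\kappa A^\omega(t^*))=O(L^{-4\kappa}\nu)$. It exceeds $\sqrt\nu$ in modulus with probability at most $2\exp(-cL^{2\kappa})$, so whp it does so for no such $t$. Apply (10) at $\tau$, noting that $(We^\tau-n)\bar\chi=O(M^\theta/L)$. ∎

## 4 Rates of the Estimators

### 4.1 Compatible functions

*The true $f$ is compatible whp.* The first condition in (4) follows from Lemma 3 and a union bound over $j\le n$ and grid times.

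For the second, Bernstein's inequality shows that whp each of the first $n$ nodes goes from degree $i$ to degree $l$ in time $G(l)-G(i)+O(i^{-1/2}\log n)$, for all $i<l\le n$. The ages $a_i$ of the children of a node of degree $d$ therefore satisfy
$$\sum_ie^{-za_i}=\Gamma_z(d)+O(z\sqrt d\log n).$$
At a fixed time and given these ages, the children's degrees are independent. Lemma 1(i), Hoeffding's inequality and a union bound over nodes, $z$ and grid times now give (4). The one neighbour that is not a child contributes at most $e^{2z/\alpha}$.

Next let $f$ and $\tilde f$ both be compatible. Then
$$\tilde q_j/q_j=1+O((nq_j)^{-1/3})\quad\text{whenever }nq_j\ge n^{1/3}.\tag{12}$$
As $1/f(j)=q_{j-1}/q_j-1$, it follows that $|1/f(j)-1/\tilde f(j)|\le n^{-1/4}$ for $j\le n^{c_0}$, with $c_0$ small. Telescoping for $d\le n^{c_0}$, and using Lemma 1(i) for larger $d$, gives $\sup_d|\pi_z(d)-\tilde\pi_z(d)|\le C^zn^{-c}$. So at every observed degree $d$ exceeding a fixed power of $n$,
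$$|\Gamma_z(d)-\tilde\Gamma_z(d)|\le C^zd\,n^{-c}\qquad(1\le z\le\log n).\tag{13}$$

**Lemma 6.** *For each $R$ there is $\gamma_R>0$ with the following property. Suppose that (13) holds at $d$ and at $d'=(1+g_0)d$, where $n^{-2\gamma_R}\le g_0\le R$. Then*
$$\max_{d\le y\le d'}|\tilde f(y)/f(y)-1|\le C_R\,\frac{g_0\log(2+1/g_0)}{\log n}.$$

In (E2) we take $\gamma=\min(\gamma_1,1/5)$.

*Proof.* Put $g=G(d')-G(d)$. Define $y(a)$ by $G(y(a))=G(d')-a$, and let $\varphi(a)=f(y(a))/d$. Use tildes for the same objects under $\tilde f$. Then $g\asymp\tilde g\asymp g_0$, and $\varphi,\tilde\varphi$ are bounded and Lipschitz. We may assume $g\le\tilde g$. Splitting the integral $\Gamma_z(d')$ at $d$ gives, also for $z=0$,
$$\int_0^ge^{-za}\varphi\,da-\int_0^{\tilde g}e^{-za}\tilde\varphi\,da+(e^{-zg}-e^{-z\tilde g})\frac{\Gamma_z(d)}d=O(C^zn^{-c}).\tag{14}$$

We first show that $g$ and $\tilde g$ are very close. Combine the equations (14) with the coefficients of $(1-x)^Q$. The first two terms become $O((1-e^{-\tilde g})^Q)$. The third becomes
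$$\frac1d\int_1^d\Big[(1-e^{-g-b})^Q-(1-e^{-\tilde g-b})^Q\Big]dy,\qquad b=G(d)-G(y).$$
The integrand has constant sign. Its modulus is at least $c(\tilde g-g)$ when $\log Q\le b\le\log Q+1$, and by (2) these $y$ have measure at least $cd/Q$. Taking $Q$ a small multiple of $\log n$ yields $\tilde g-g\le n^{-c}$. Consequently
$$\Big|\int_0^ge^{-za}(\varphi-\tilde\varphi)\,da\Big|\le C^zn^{-c}.$$

Let $B=\max_{[0,g]}|\varphi-\tilde\varphi|$. On an interval $J$ of length at least $c\min(B,g)$, the difference has one sign and modulus at least $B/2$.

Jackson's theorem in $L^1$ says that a function of total variation $V$ on an interval of length $g$ is within $CVg/m$ of a polynomial of degree $m$ (DeVore and Lorentz, 1993, Chapter 7). So some polynomial $P$ of degree $m$ has $\int_0^g|1_J(a)-P(e^{-a})|\,da\lesssim g/m$. Its $L^1$ norm there is $O(g)$, so its coefficients are at most $(2+1/g)^{Cm}$. Integrating against $\varphi-\tilde\varphi$ gives
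$$B\min(B,g)\lesssim Bg/m+(2+1/g)^{Cm}n^{-c}.$$

Take $m$ a small multiple of $\log n/\log(2+1/g)$. If $\gamma_R$ is small, then $m$ is large and the last term is below $(g/m)^2$. This forces $B\lesssim g/m$. Finally $|y(a)-\tilde y(a)|\le dgB$, so $|f-\tilde f|\lesssim dB$ on $[d,d']$. ∎

### 4.2 Proofs of the upper bounds

*Proof of Theorem 2, upper bound.* Let $B=|\hat f(k)/f(k)-1|$, and suppose first that $nq_k\ge n^{1/3}$. For $k-cBk\le j\le k$, the differences $\log(1+1/f(j))-\log(1+1/\hat f(j))$ have one sign and modulus at least $cB/k$. By (12) their sum is $O(n^{-1/9})$. Hence $B\lesssim n^{-1/18}$.

For the remaining degrees, let $k_i$ be the first degree with $nq_{k_i}\le R^i$, where $R$ is a large constant. Whp $\tau$ lies between deterministic times $t_\pm=\log n\pm C$. By Lemma 3, $N_{>k_i}(t_\pm)\asymp R^i$ for all $i\ge1$ with $R^i\le\sqrt n$, with constants independent of $R$. The failure probability on $\Omega_K$ is $O(\sum_ie^{-cR^i})$.

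Since $N_{>j}(t)$ increases in $t$, each $(k_{i+1},k_i]$ then contains an observed degree. The ratios $k_i/k_{i+1}$ are bounded by (2), and $\Delta_n=O_P(k_1)$ by Lemma 3. So whp every remaining $k\le\Delta_n$ lies between observed degrees $d\le k/2$ and $d'\ge k$ with bounded ratio. Lemma 6 gives $B\lesssim1/\log n$. ∎

*Proof of Theorem 1(i).* By Lemma 3, $N_{>k}=M+O(M^\theta)$ whp if $M\ge k^\gamma/4$, and otherwise $N_{>k}<k^\gamma$ whp. The data-dependent widths below take only boundedly many values whp, so we may treat them as deterministic. Put $L=k/w$.

In (E1), $L\asymp\min(k,M^{1/3})$. Since $p_{j+1}/p_j=1+O(1/j)$, Corollary 5 gives a relative error of order
$$(w-1)/k+\sqrt{L/M}+M^{\theta-1}\lesssim\varepsilon.$$

In (E2), Corollary 5 shows that both windows are occupied whp once $M/L$ exceeds a large constant. Hence $L\asymp\min((kM)^{1/5},M)$, and both windows contain at least $cM/L$ nodes whp. The corollary then gives
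$$\bar\ell_i=\text{average of }\Lambda(d_v)\text{ in window }i+O_P(1+\sqrt{kL/M}),$$
where the $1$ allows for a leaf neighbour that is not a child. By (3), the increments of $d-\Lambda(d)$ on $[k,k+3w]$ equal $(1+O(1/L))f(1)\Lambda(k)/f(k)$. Also $N_{>1}/N_1=f(1)+O_P(n^{-4/9})$. Since $\bar d_2-\bar d_1\asymp w$ and $L\lesssim\sqrt k$, the relative error is of order
$$1/L+\sqrt{L^3/(kM)}\lesssim1/L.$$
For $M\gtrsim k^\gamma$ this is $O(\varepsilon)$.

In (E3), bounded $M$ is covered by Theorem 2. For large $M\lesssim k^\gamma$, take $w=\lceil Ck/M\rceil$ with $C$ large. By Corollary 5, whp there are observed degrees in $[k-2w,k-w)$ and in $[k,k+w)$. Apply Lemma 6 with $g_0\asymp1/M$. ∎

## 5 Lower Bounds

### 5.1 Reduction to passages

We construct $f_1$ equal to $f_0$ outside $[k/2,2k]$, with largest relative change of order $B=|f_1(k)/f_0(k)-1|$. This alters the sum in (1) by $O(Bkq_k)=O(Bk^{-4/5})$. A rescaling by $1+O(Bk^{-4/5})$ restores (1), and does not change the law of the tree or the orders of $B$ and $M$. We therefore ignore (1) for $f_1$.

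When a node reaches a degree $k_0\asymp k$ below the perturbed range, it begins a *passage* of prescribed length at most $H$. The *outcome* of the passage is the unordered forest, at its end, of the children born during it and their descendants.

The length will be such that the node is beyond the perturbed range at the end, except with probability $o(1/n)$. Also, a given node reaches degree $k_0$ within time $H$ of its birth with probability $o(1/n)$. Only the first $n$ nodes matter. So, at cost $o(1)$ in total variation, we may suppose that only nodes in a passage use $f_1$ and that their forests grow by $f_0$. The two models then differ only in the laws of the outcomes.

Let $\mu_a$ be the law under $f_0$ of the subtree of a node of age $a$. Throughout, $\zeta$ is a small constant, chosen after $K$.

### 5.2 Few hubs: $M<k^{1/4}$

Passages have length $g=\zeta/M$. Put $m=\lceil\log k/\log(1/(4g))\rceil$, and place $m+2$ adjacent tent functions of equal width and slope $\zeta$ on $[0,g/2]$. Some combination $u$ of them, whose largest coefficient has modulus 1, is orthogonal to all polynomials of degree $m$. Let $t_*$ maximize $|u|$, so that $|u(t_*)|\asymp\zeta g/m$.

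Let $y_0'=f_0(y_0)$ with $y_0(0)=k_0$, where the integer $k_0$ is chosen so that $y_0(t_*)=k+O(1)$. Define $f_1$ by
$$y_1(t)=y_0(t)+k\int_0^tu,\qquad f_1(y_1(t))=y_1'(t).$$
The slope $y_1''/y_1'$ differs from $y_0''/y_0'$ by $O(\zeta)$, so it stays inside $(\alpha,\beta)$. Moreover $B\asymp|u(t_*)|\ge c_\zeta\varepsilon$.

During a passage under $f_i$, replace the node's births by a Poisson process of rate $y_i'(t)$. The relative entropy of this process with respect to the true one is at most
$$\frac Ck\int_0^g\mathbb E\big(f_i(D(t))-f_i(y_i(t))\big)^2dt\lesssim g^2,$$
because $D(t)-y_i(t)$ is then a centred Poisson variable of variance $O(kt)$. The cost in total variation is $O(g)$.

After this replacement, the outcome is a Poisson process of trees with intensity $\int_0^gy_i'(t)\mu_{g-t}\,dt$. A tree with $j$ nodes grows at rate at most $2j$, so the $j$-th Taylor coefficient of $a\mapsto\mu_a$ has $\ell^1$ norm at most $4^j$. By the vanishing moments of $u$, the two intensities differ in $\ell^1$ by $O(k(4g)^{m+1})=O(g)$. The true outcomes can thus be coupled with failure probability $O(g)$.

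On average $O(M)$ passages begin before time $\log n+C$. So all these couplings succeed except with probability $O(\zeta)$. The two trees then agree whenever no passage is running.

Apply (11) with $L=1/g$ and $I=\{k_0\}$. On $\Omega'$, a passage is running at $\tau$ with probability $O(\zeta+\zeta^{5\kappa})$. If none is, both trees have $n$ nodes at time $\tau$ and are equal. This proves Theorem 1(ii) for $M<k^{1/4}$. ∎

### 5.3 Many hubs: $M\ge k^{1/4}$

Now some hubs are inside the perturbed range when the tree is observed. Put
$$w=\lceil k\varepsilon\rceil,\qquad L=k/w,\qquad b=\max(w/k,k^{-1/2}),\qquad I=(k-w,k+3w).$$
The definition of $\varepsilon$ and (5) give $M^\eta\lesssim L\lesssim M$ and
$$\varepsilon^2wb^2\le\varepsilon^2\Big(\frac wk+\frac{w^3}{k^2}\Big)\lesssim\frac1M,\qquad n\gtrsim b^{-33/5}.\tag{15}$$
For $0\le x\le1$ define
$$\frac1{f_x(j)}=\frac1{f_0(j)}+\frac{x\zeta\varepsilon u_j}k,\qquad u_j=\Big(1-\frac{|j-k|}w\Big)_+-\Big(1-\frac{|j-k-2w|}w\Big)_+.$$
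Increments change by $O(\zeta)$, and $B\asymp\zeta\varepsilon$. Take $k_0=\lfloor k/4\rfloor$ and $a_0=G(k)-G(k_0)$. Write $\mathrm{Hel}^2$ for one minus the Hellinger affinity.

**Lemma 7.** *The outcomes under $f_0$ and $f_1$ of a passage of length $a\le H$ satisfy*
$$\mathrm{Hel}^2\lesssim\frac{\zeta^2}M\big(1+b^{-1}e^{-c|a-a_0|/b}\big).$$

*Proof.* It suffices to bound the Fisher information in $x$. This is the supremum of $(\partial_x\mathbb E\phi)^2/\mathbb E\phi^2$ over bounded functions $\phi$ of the outcome.

Let $d$ be the final degree and $t_j$ the time spent at degree $j$, for $k_0\le j\le d$. The child born on leaving degree $i$ has age $a_i=\sum_{j>i}t_j$. Put
$$\Phi=\mathbb E(\phi\mid d,(t_j)),\qquad\xi_j=-\partial_x\log f_x(j),\qquad A=\sum_j\xi_jt_j,\qquad R=\sum_j(1-f_x(j)t_j).$$
Here $|\xi_j|\lesssim\zeta\varepsilon1_I(j)$, and $\sum_{j\in I}\xi_j/f_x(j)=0$.

The score of $(d,(t_j))$ is $\sum_{j\le d}\xi_jf_x(j)t_j-\sum_{j<d}\xi_j$. Integrate by parts along the vector field with components $(\xi_j-A/a)t_j$. It is tangent to the simplex $\sum t_j=a$ and to its faces, and has divergence $\sum_j(\xi_j-A/a)$. We obtain
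$$\partial_x\mathbb E\phi=\mathbb E\big[\Phi\,(\xi_d-AR/a)\big]+\mathbb E\sum_iv_i\frac{\partial\Phi}{\partial a_i},\qquad v_i=\sum_{j>i}(\xi_j-A/a)t_j.\tag{16}$$

*The score of a subtree.* By time scaling, the score of $\mu_{a'}$ in the age $a'\le H$ is the conditional mean, given the shape, of $(\text{number of births}-\int_0^{a'}S)/a'$. Its second moment is $O(1/a')$. Shapes with at least three nodes contribute only $O(1)$, since $j$ or more births have probability at most $(1-e^{-Ca'})^j$. Write $\circ$ for a single node and $\mathsf e$ for an edge. The forward equations for these two shapes then give
$$\dot\mu_{a'}=f(1)\mu_{a'}(\circ)(\delta_{\mathsf e}-\delta_\circ)+s_{a'}\mu_{a'},\tag{17}$$
where $s_{a'}$ is centred with bounded variance.

Both integrands in (16) vanish unless $d\ge\min I$. The event that $d\ge\min I$ while less than a small constant time $c$ is spent in $[k/2,3k/4]$ has exponentially small probability in $k$. Since $|v_i|\lesssim\zeta\varepsilon a_i$ and $|A/a|\lesssim\zeta\varepsilon$, it contributes $O(\zeta^2\varepsilon^2e^{-ck})$ to the information. Otherwise $a\ge c$, and the children $r<k/2$, which we call old, have ages in $[c,H]$ and scores of bounded variance.

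*Using that the forest is unordered.* Condition on the ages, and let $Y_i$ be the subtree of child $i$. Put
$$U=\sum_{r\text{ old}}1\{Y_r=\circ\},\qquad U'=\sum_{r\text{ old}}1\{Y_r=\mathsf e\}\frac{\mu_{a_r}(\circ)}{\mu_{a_r}(\mathsf e)}.$$
These are sums of independent bounded variables with the same mean, of order $k$. So $\|U'/(U+1)-1\|_2\lesssim k^{-1/2}$.

Let $\phi^+$ be the value of $\phi$ after one $\circ$ is changed into $\mathsf e$. It does not matter which $\circ$ is changed, so if $U\ge1$ we may change a uniformly chosen old one. For $i$ not old, this gives
$$\mathbb E\big[1\{Y_i=\circ\}(\phi^+-\phi)\big]=\mathbb E\Big[\phi\,1\{Y_i=\circ\}\Big(\frac{U'}{U+1}-1\Big)\Big]+\frac{\mu_{a_i}(\circ)}{\mu_{a_i}(\mathsf e)}\mathbb E[\phi;\,Y_i=\mathsf e,\,U=0].$$
The last term is $O(e^{-ck}a_i^{-1/2}\|\phi\|_2)$. With (17) and the independence of the $Y_i$, we conclude that
$$\Big|\sum_iv_i\frac{\partial\Phi}{\partial a_i}\Big|\lesssim\mathbb E(\phi^2\mid d,(t_j))^{1/2}\big(\|v\|_2+k^{-1/2}\|v\|_1+\zeta\varepsilon d\,e^{-ck}\big).$$

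*Moments.* Let $\Sigma$ be the full time needed to cross $I$, whose $L^p$ norms are $O(w/k)$. We have $|v_i|\le|A|$ for $i\notin I$, and $|v_i|\lesssim\zeta\varepsilon\Sigma$ for $i\in I$. If $d\in I$, then $|A|\lesssim\zeta\varepsilon\Sigma$. If $d>\max I$, then $A$ coincides with a centred sum of independent variables whose $L^p$ norms are $O(\zeta\varepsilon\sqrt w/k)$. All moments of $d/k$ and $R/\sqrt k$ are bounded, as $R-1$ is a compensated counting process. With $P=\mathbb P(d\in I)$, the information is therefore at most
$$C\zeta^2\varepsilon^2\Big(P+\frac{w^2}k\sqrt P+\frac wk+\frac{w^3}{k^2}\Big).$$
By (7), $P\lesssim\frac w{kb}e^{-c|a-a_0|/b}$. Since $w^2b/k\le w/k+w^3/k^2$, the lemma follows from (15). ∎

To add up these distances we use a bound of the type due to Kabanov, Liptser and Shiryaev (1986). If two laws $\mathbb P_0,\mathbb P_1$ are generated by successive kernels at squared Hellinger distances $\mathrm{Hel}_i^2$, then
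$$d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le2\sqrt{2y}+\mathbb P_0\Big(\sum_i\mathrm{Hel}_i^2>y\Big),\qquad 0<y<1.\tag{18}$$
To see this, switch $\mathbb P_1$ to the kernels of $\mathbb P_0$ just before the sum would exceed $y$. The square root of the likelihood ratio divided by $\prod(1-\mathrm{Hel}_i^2)$ is then an $L^2$-bounded martingale of mean one. So the switched law has affinity at least $1-y$ with $\mathbb P_0$, which gives (18).

*Proof of Theorem 1(ii) for $M\ge k^{1/4}$.* Let $e^{s'}=nb^2$ and $t_0=\max(s'+H,\,t(s')-b^2)$. By (15), $e^{-4s'/9}=o(b^2)$. So (8) gives $\tau-t_0=(1+o(1))b^2$ whp under $f_0$. We generate the tree using three kinds of steps in which the models differ.

1. For a passage that begins before $s'$, reveal its whole history for time $H$. This involves $O(w)$ perturbed exponential times and costs $O(\zeta^2\varepsilon^2w)$ in $\mathrm{Hel}^2$. There are $O_P(Mb^2)$ such passages, so the total is $O_P(\zeta^2)$ by (15). The time $t_0$ is now known at time $s'$.

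2. For a passage that begins at $t\in(s',t_0)$, reveal only its outcome after time $\min(H,t_0-t)$. There are $O_P(M)$ of these, so the first term in Lemma 7 sums to $O_P(\zeta^2)$. For the second term, note that $|t_0-t^*|\lesssim b$. By (11) with the window $\{k_0\}$, the number of passages beginning in $t^*-a_0+[i,i+1]/L$ has mean $O(M/L)$ on $\Omega'$, uniformly in $|i|\lesssim L$. Hence $\sum e^{-c|a-a_0|/b}=O_P(Mb)$, and this term also sums to $O_P(\zeta^2)$.

3. After $t_0$, add nodes one at a time according to $f_0$ or $f_1$ until there are $n$. Whp this takes $O(nb^2)$ steps, each of cost $O(\zeta^2\varepsilon^2kN_I/n)$. The interval $[t_0,\tau]$ lies within $2/L$ of $t^*$, so by (11) the maximum of $N_I$ on it is $O_P(M/L)$. The total is $O_P(\zeta^2\varepsilon^2wb^2M)=O_P(\zeta^2)$.

The revealed data determine $T_n$. By (18), a small $\zeta$ makes the total variation distance less than $\delta$. ∎

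*Proof of Theorem 2, lower bound.* Fix an interior $f_0$. Choose $k$ for which $M$ is bounded but large, so that $\mathbb P_{f_0}(\Delta_n\ge k)\ge0.9$ by Lemma 3. Then $\varepsilon\asymp1/\log n$, and Theorem 1(ii) with $\delta=0.1$ gives the claim. ∎

## 6 Discussion and Open Problems

**Other attachment functions.** The bound $\beta<5/9$ keeps the fluctuations of the population small enough for (8) to be useful, and we do not claim that it is sharp. The lower bound $\alpha>0$ on the increments excludes strictly sublinear functions. Their degrees are more accurate clocks, and we expect different rates near the maximal degree.

**Degrees alone.** Theorem 1 shows that the degree counts are enough for the optimal rate when $M\ge k^{3/2}$. We expect that no function of the degree counts attains it when $M\ll k^{3/2}$, but have not proved this.

**Computation.** The estimators (E1) and (E2) take linear time. The estimator $\hat f$ solves a feasibility problem that involves $\alpha$ and $\beta$. A fast version that adapts to these bounds would be useful.
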